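# Sharing Features with the Optimal Dependence on the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass predictor is cheap to evaluate when it reads few features. Shalev-Shwartz, Wexler and Shashua showed that their ShareBoost algorithm comes within $\epsilon$ of the loss of any matrix $W^\star$ using $\lceil4\|W^\star\|_{\infty,1}^2/\epsilon\rceil$ features. We give a greedy algorithm whose guarantee charges each column of $W^\star$ its standard deviation over the classes, in place of its largest entry. With $k$ classes this can save a factor of $k$, and it needs no assumption on the data. We prove that the new bound is optimal up to an absolute constant, and that ShareBoost itself does not satisfy it. For the cross-entropy loss, a variant attains the optimal constant. A second variant adapts to the curvature of the loss at $W^\star$. It strengthens the small-loss guarantee of Axiotis and Sviridenko and extends it to many classes.

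## 1 Introduction

In problems with many classes, the cost of a prediction is often dominated by the computation of features. A linear predictor has one row of weights per class and one column per feature, so the aim is to find an accurate matrix with few non-zero columns.

The main theorem on ShareBoost [1, Theorem 2] bounds the number of columns in terms of $\|W^\star\|_{\infty,1}$, the sum over columns of the largest absolute entry. This norm charges the same amount for a feature that concerns two classes and for one that concerns all of them. If every class has one feature of its own, the bound is quadratic in the number of classes.

We show that this quadratic growth really occurs for ShareBoost, and that a different selection rule of the same computational cost removes it. We also identify the quantity that determines the number of features in the worst case.

### 1.1 Formal problem statement

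The training set consists of pairs $(x_i,y_i)\in[-1,1]^d\times[k]$, $i=1,\dots,m$. Class $q$ has frequency $\mu_q>0$ in it. Fix $\kappa\in[0,1]$ and let

$$\ell(z,y)=\ln\sum_{q=1}^k e^{\kappa\mathbf 1[q\ne y]+z_q-z_y},\qquad L(W,b)=\frac1m\sum_{i=1}^m\ell(Wx_i+b,y_i).$$

The loss of [1] is the case $\kappa=1$, and the cross-entropy is the case $\kappa=0$. We treat two models:

- the **plain model** of [1], with objective $F(W)=L(W,0)$;
- the **bias model**, with objective $F(W)=\min_{b\in\mathbb R^k}L(W,b)$. A bias requires no feature to be computed.

Write $W_j$ for column $j$ of $W\in\mathbb R^{k\times d}$. Let $\|W\|_{\infty,0}$ be the number of non-zero columns, and let $\|W\|_{\infty,1}=\sum_j\|W_j\|_\infty$. For a distribution $\nu$ on $[k]$, the standard deviation of $u\in\mathbb R^k$ is $\sigma_\nu(u)=\min_c(\sum_q\nu_q(u_q-c)^2)^{1/2}$. Our bounds use the seminorms

$$\|W\|_\nu=\sum_j\sigma_\nu(W_j),\qquad \|W\|_\diamond=\max_\nu\|W\|_\nu .$$

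Since $\sigma_\nu(u)^2\le\|u\|_\infty\sum_q\nu_q|u_q|$, the Cauchy–Schwarz inequality gives

$$\|W\|_\mu^2\;\le\;\|W\|_\diamond^2\;\le\;\|W\|_{\infty,1}\cdot\max_q\sum_j|W_{qj}|\;\le\;\|W\|_{\infty,1}^2. \tag{1}$$

For the $k\times k$ identity matrix $\mathrm{Id}$, the third expression is $k$ and the fourth is $k^2$.

The task is to find $W$ with $F(W)\le F(W^\star)+\epsilon$ and with $\|W\|_{\infty,0}$ small, where $W^\star$ is an arbitrary matrix.

### 1.2 Related Work

ShareBoost repeatedly adds the feature whose gradient column has the largest $\ell_1$ norm, and then refits. Its analysis extends that of Shalev-Shwartz, Srebro and Zhang [2], who proved upper and lower bounds on sparsity for scalar predictors. We keep their scheme of bounding the remaining error by the progress of one round. The use of many weak, conditionally independent features in a lower bound also comes from [2].

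The closest later improvement we know of is due to Axiotis and Sviridenko [3]. For binary logistic regression, they show that fully corrective greedy selection reaches loss $(1+\eta)F(w^\star)+\epsilon$ with $O(\|w^\star\|_1^2(1/\eta+\log(1/\epsilon)))$ features. Theorem 2 below refines this bound. Faster rates are also known for least squares over dictionaries of small metric entropy [4, 5]. We make no assumption of that kind.

Selection by the $\ell_2$ norm of a gradient block appears in group orthogonal matching pursuit [6]. Selection by curvature-weighted norms is studied in [7]. Our rule belongs to this family, and in the bias model with balanced classes it is the $\ell_2$ rule. The standard curvature bound of Böhning [8] gives that rule a guarantee of order $(\sum_j\|W^\star_j\|_2)^2/\epsilon$. Theorem 1 divides this by $k$.

Several tools are borrowed. The bias update in Lemma 1 is a step of iterative scaling [9]. Rescaling in place of refitting was used by Petrova [10]. Section 3.2 derandomizes Maurey's sampling argument [11]. Comparing variances through the Hellinger distance, as in Lemma 4, is familiar from second-order bounds in reinforcement learning [12].

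## 2 The Algorithm

Given $W$, let $b$ be zero in the plain model and an optimal bias in the bias model. Define distributions $\rho_i$ on the classes, and their average, by

$$\rho_{iq}\propto e^{\kappa\mathbf 1[q\ne y_i]+(Wx_i+b)_q},\qquad \bar\rho=\frac1m\sum_i\rho_i .$$

With the normalization $b_k=0$, the function $L(W,\cdot)$ is coercive, because every class occurs, and its Hessian is positive definite. So the optimal bias exists, is unique, and depends smoothly on $W$. Its optimality condition is $\bar\rho=\mu$. In both models $F$ is therefore convex and differentiable, and $g=\nabla F(W)$ has entries

$$g_{qj}=\frac1m\sum_i x_{ij}\big(\rho_{iq}-\mathbf 1[y_i=q]\big).$$

Each column of $g$ sums to zero.

**Algorithm 1.** Start from $W=0$ and $I=\emptyset$, and repeat the following $T$ times.

1. Set $\omega=\mu$ in the bias model, and $\omega=(4\bar\rho+\mu)/3$ in the plain model.
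2. Let $r$ maximize $\chi_j=(\sum_q g_{qj}^2/\omega_q)^{1/2}$ over $j$, and set $u_q=-g_{qr}/\omega_q$.
3. Add $r$ to $I$, and set $\widetilde W=W+u\mathbf e_r^\top$.
4. Replace $W$ by any matrix supported on the columns $I$ that satisfies
$$F(W)\le F(\widetilde W)\quad\text{and}\quad\langle\nabla F(W),W\rangle\le0. \tag{2}$$

The full refit of ShareBoost satisfies (2) whenever its minimum is attained. A choice that always exists is $\lambda\widetilde W$, where $\lambda$ minimizes $F(\lambda\widetilde W)$ over $[0,1]$. Given the bias, Steps 1–3 take $O(mdk)$ time, as does the selection step of ShareBoost. The algorithm needs no knowledge of $W^\star$ or $\epsilon$.

## 3 Variants of the Algorithm

### 3.1 Choosing the Best Single Column

Replace Steps 1–2 by choosing the pair $(r,u)$ that minimizes $F(W+u\mathbf e_r^\top)$ subject to $\|u\|_\infty\le2$. This requires solving a convex problem in $O(k)$ variables for each feature. Apart from the constraint on $u$, this rule is suggested in [1, Section 3.1].

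### 3.2 Rounding a Dense Matrix

In the bias model, suppose that a matrix $W^\star$ and a budget $s\ge1$ are given. Start from $Z=W^\star$, and repeat the following $s$ times.

1. Set $Y=Z-W^\star/s$. Compute $g$, $\chi$ and $r$ at $Y$ as in Algorithm 1.
2. Set $u_q=-\|W^\star\|_\mu\,g_{qr}/(s\chi_r\mu_q)$, or $u=0$ if $\chi_r=0$. Set $Z=Y+u\mathbf e_r^\top$.

At the end all of $W^\star$ has been subtracted, so $\|Z\|_{\infty,0}\le s$.

## 4 Analysis

We state the guarantees here and prove them in Appendix A. The first is our main result.

**Theorem 1.** *Let $W^\star$ be any matrix and let $\epsilon>0$. Run Algorithm 1 for $T\ge1$ rounds, where*

$$T\ge\frac{2\|W^\star\|_\mu^2}{\epsilon}\ \text{ in the bias model},\qquad T\ge\frac{10\|W^\star\|_\diamond^2}{3\epsilon}\ \text{ in the plain model}.$$

*Then the output satisfies $\|W\|_{\infty,0}\le T$ and $F(W)\le F(W^\star)+\epsilon$.*

By (1), both thresholds are below the $4\|W^\star\|_{\infty,1}^2/\epsilon$ of [1] for every $W^\star\neq0$, and they can be smaller by a factor exceeding $k$. The plain model with $\kappa=1$ is exactly the setting of [1].

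The next theorem lets the leading term adapt to the data. Let $\rho_i^\star$ be the distributions of Section 2 computed at $W^\star$, and put

$$V(W^\star)=\sum_j\Big(\frac1m\sum_i x_{ij}^2\,\sigma_{\rho_i^\star}(W_j^\star)^2\Big)^{1/2}.$$

An example contributes to term $j$ only to the extent that feature $j$ is active on it and separates classes that $W^\star$ confuses there.

**Theorem 2.** *In either model, for any $W^\star$ and $\epsilon>0$, the variant of Section 3.1 reaches $F(W)\le F(W^\star)+\epsilon$ after $T\ge1$ rounds whenever*

$$T\ge\frac{2V(W^\star)^2}{\epsilon}+\Big(4\|W^\star\|_\diamond^2+\frac43\|W^\star\|_{\infty,1}\Big)\ln_+\frac{F(0)}\epsilon ,$$

*where $\ln_+=\max\{\ln,0\}$. Moreover, $V(W^\star)^2\le\min\{1,4F(W^\star)\}\,\|W^\star\|_\diamond^2$. In the bias model, also $V(W^\star)\le\|W^\star\|_\mu$.*

Applying the theorem with accuracy $\eta F(W^\star)+\epsilon$ shows that loss $(1+\eta)F(W^\star)+\epsilon$ is reached with the first term replaced by $8\|W^\star\|_\diamond^2/\eta$. For $k=2$ and rows $\pm w^\star/2$ with $\|w^\star\|_1\ge1$, this consequence is the bound of [3].

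The theorem is stronger than that bound even for $k=2$. For instance, suppose every feature is non-zero on at most a fraction $p$ of the examples. Then $V(W^\star)^2\le p\|w^\star\|_1^2/4$, however large the loss is.

The leading constant of Theorem 1 can be reduced by a factor of four.

**Theorem 3.** *The output of the procedure in Section 3.2 satisfies $F(Z)\le F(W^\star)+\|W^\star\|_\mu^2/(2s)$.*

To compete with all matrices at once, first minimize the convex function $F(W)+\|W\|_\mu^2/(2s)$ and round the result. Any optimization error is added to the bound.

We turn to optimality. For a matrix $A$, let $A^{[n]}=[A/n,\dots,A/n]$ consist of $n$ scaled copies placed side by side. This operation changes none of the quantities in (1). Some such splitting is necessary in a lower bound, since $A$ can always be matched using its own columns.

**Theorem 4.** *Let $\mu$ be a positive rational distribution, and let $A$ be any matrix with $\|A\|_\mu>0$. There is $\epsilon_0>0$ with the following property. For all $\eta\in(0,1)$ and $0<\epsilon\le\eta\epsilon_0$, there are $n$ and a training set with class frequencies $\mu$ on which, in the bias model,*

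$$F(W)\le F(A^{[n]})+\epsilon\quad\Longrightarrow\quad\|W\|_{\infty,0}\ge(1-\eta)\,e^{-\kappa}\,\frac{\|A^{[n]}\|_\mu^2}{2\epsilon}.$$

*For uniform $\mu$ the same holds in the plain model. If in addition $A=c\,\mathrm{Id}$ with $c\ge1$, one can take $\epsilon_0=1/8$ for every $k$.*

Thus $\|W^\star\|_\mu^2/\epsilon$ is the correct order as $\epsilon\to0$, for every class distribution and every pattern of sharing. For the cross-entropy, Theorems 3 and 4 give the exact constant $1/2$. For $\kappa=1$ they leave a factor of $e$ open.

## 5 Feature Sharing: Illustrative Examples

Suppose first that each class uses only part of a common pool of features. Theorem 1 and (1) give the following.

**Corollary 1.** *Let $W^\star\ne0$ have $r$ non-zero columns, at most $r_0$ non-zero entries in each row, and entries in $[-c,c]$. In either model, Algorithm 1 reaches loss $F(W^\star)+\epsilon$ with at most $\lceil10\,r\,r_0c^2/(3\epsilon)\rceil$ features.*

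The corresponding bound in [1] is $4r^2c^2/\epsilon$. Let $r_0$, $c$ and $1/\epsilon$ be polylogarithmic in $k$, and let $r=k^a$. The earlier bound is sublinear in $k$ for $a<1/2$, while Corollary 1 is sublinear for every $a<1$.

The second example shows that the selection rule has to be changed. Let $k\ge16$ be even, let $\gamma=8/k$, and let $\zeta:[k]\to\{\pm1\}$ split the classes into two equal halves. The label $y$ is uniform, and there are two kinds of features:

- $k$ *indicators* $\mathbf 1[y=q]$, one for each class $q$;
- $n=\lfloor k^2/128\rfloor$ *decoys* with values in $\{\pm1\}$, independent given $y$, each with conditional mean $\gamma\zeta(y)$.

All probabilities are rational, so this is the empirical distribution of a finite training set. As in Theorem 4, that set may be exponentially large.

**Theorem 5.** *On this training set, in either model, ShareBoost selects only decoys in its first $\lfloor k^2/128\rfloor$ rounds. Throughout these rounds its loss is at least $\ln(k/2)$, and its classification error is at least $1-2/k$.*

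Now let $W^\star$ be $c\,\mathrm{Id}$ on the indicators and zero on the decoys. Then $\|W^\star\|_\diamond^2\le c^2k$ and $F(W^\star)\le\ln(1+ke^{1-c})$. For $c=3$ this loss is at most $\ln(k/4)$. Algorithm 1 comes within $1/2$ of $F(W^\star)$ in $60k$ rounds, whereas ShareBoost needs more than $k^2/128$.

Taking $c=1+\ln(k/\epsilon)$ shows that Algorithm 1 reaches any fixed positive loss in $O(k\log^2k)$ rounds. For large $k$, ShareBoost still misclassifies almost every example at that point.

## A Proofs

We use two elementary facts throughout. First, if $\rho$ is the distribution with $\rho_q\propto e^{\kappa\mathbf 1[q\neq y]+z_q}$, then

$$\ell(z+v,y)-\ell(z,y)=\ln\sum_q\rho_qe^{v_q}-v_y. \tag{3}$$

Second, since $p!\ge2\cdot3^{p-2}$ for $p\ge2$,

$$e^a\le1+a+\frac{a^2}{2(1-|a|/3)}\qquad\text{for }|a|<3. \tag{4}$$

### A.1 Proof of Theorem 1

The first lemma says that the curvature along class $q$ is governed by the total probability assigned to that class. These probabilities sum to one, which is the source of the factor $k$.

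**Lemma 1.** *In the bias model, for all $W$, $j$ and $u$,*

$$F(W+u\mathbf e_j^\top)\le F(W)+\langle g_j,u\rangle+\frac12\sum_q\mu_qu_q^2. \tag{5}$$

*In both models, Step 3 of Algorithm 1 gives $F(\widetilde W)\le F(W)-\chi_r^2/2$.*

**Proof.** In the bias model $\bar\rho=\mu$. So for each $q$, the numbers $P_q(i)=\rho_{iq}/(m\mu_q)$ form a distribution on the examples. Let $a_q=\ln\sum_iP_q(i)e^{u_qx_{ij}}$, and use the bias $b-a$ with the new matrix. By (3),

$$F(W+u\mathbf e_j^\top)-F(W)\le\frac1m\sum_i\ln\sum_q\rho_{iq}e^{u_qx_{ij}-a_q}+\sum_q\mu_qa_q-\frac1m\sum_iu_{y_i}x_{ij}.$$

By Jensen's inequality, the first term is at most $\ln\sum_q\mu_q=0$. Since $x_{ij}\in[-1,1]$, Hoeffding's lemma gives $a_q\le u_q\sum_iP_q(i)x_{ij}+u_q^2/2$. Substituting proves (5). Taking $u_q=-g_{qr}/\mu_q$ gives the decrease $\chi_r^2/2$.

In the plain model, $|g_{qr}|\le\bar\rho_q+\mu_q$. The step $u_q=-g_{qr}/\omega_q$ therefore satisfies $1-|u_q|/3\ge\bar\rho_q/\omega_q>0$. Using (3), then $\ln t\le t-1$, then (4), we get

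$$F(\widetilde W)-F(W)\le\langle g_r,u\rangle+\sum_q\frac{\bar\rho_qu_q^2}{2(1-|u_q|/3)}\le\langle g_r,u\rangle+\frac12\sum_q\omega_qu_q^2=-\frac{\chi_r^2}2.\qquad\blacksquare$$

Next we relate the remaining error to the gradient.

**Lemma 2.** *Suppose $\langle\nabla F(W),W\rangle\le0$, and let $D=\frac1m\sum_i\mathrm{KL}(\rho_i\|\rho_i^\star)\ge0$. Then*

$$F(W)-F(W^\star)+D\le-\langle g,W^\star\rangle .$$

**Proof.** Let $z_i$ and $z_i^\star$ be the scores of the two predictors, biases included. Equation (3) can be rewritten as

$$\ell(z_i^\star,y_i)-\ell(z_i,y_i)=\langle\rho_i-\mathbf e_{y_i},z_i^\star-z_i\rangle+\mathrm{KL}(\rho_i\|\rho_i^\star).$$

Average over $i$. The biases contribute $\langle\bar\rho-\mu,b^\star-b\rangle$, which is zero in both models. Hence $F(W^\star)-F(W)=\langle g,W^\star-W\rangle+D$, and the claim follows. ∎

From now on, $\Delta_t$ is the value of $F(W)-F(W^\star)$ after $t$ rounds, and $\delta_t=\Delta_t-\Delta_{t+1}\ge0$. The hypothesis of Lemma 2 holds at $W=0$, and by (2) it holds at every later iterate.

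**Lemma 3.** *Suppose $\Delta_t\le C\sqrt{2\delta_t}+c\,\delta_t$ for all $t<T$, where $C,c\ge0$ and $T\ge1$. If $T\ge2C^2/\epsilon+2c\ln_+(F(0)/\epsilon)$, then $\Delta_T\le\epsilon$.*

**Proof.** Assume $\Delta_T>\epsilon$. Then $C$ and $c$ are not both zero. From $C\sqrt{2\delta_t}\le\Delta_t/2+C^2\delta_t/\Delta_t$ we get

$$1\le\delta_t\Big(\frac{2C^2}{\Delta_t^2}+\frac{2c}{\Delta_t}\Big)\le\int_{\Delta_{t+1}}^{\Delta_t}\Big(\frac{2C^2}{a^2}+\frac{2c}a\Big)\,da .$$

Sum over $t<T$ and use $\epsilon<\Delta_T\le\Delta_0\le F(0)$. This gives $T<2C^2/\epsilon+2c\ln(F(0)/\epsilon)$, a contradiction. ∎

**Proof of Theorem 1.** Let $\Omega=\sum_q\omega_q$, which is $1$ in the bias model and $5/3$ in the plain model. Each $g_j$ sums to zero, so subtracting a constant from $W_j^\star$ does not change $\langle g_j,W_j^\star\rangle$. The Cauchy–Schwarz inequality then gives

$$-\langle g,W^\star\rangle\le\sum_j\chi_j\sqrt\Omega\,\sigma_{\omega/\Omega}(W_j^\star)\le\chi_r\sqrt\Omega\,\|W^\star\|_{\omega/\Omega}. \tag{6}$$

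By Lemma 1 and (2), $\chi_r\le\sqrt{2\delta_t}$. Lemma 2 now yields $\Delta_t\le C\sqrt{2\delta_t}$, where $C^2=\|W^\star\|_\mu^2$ in the bias model and $C^2=\frac53\|W^\star\|_\diamond^2$ in the plain model. Apply Lemma 3 with $c=0$. ∎

### A.2 Proof of Theorem 2

Write $N=\|W^\star\|_\diamond$, $B=\|W^\star\|_{\infty,1}$ and $V=V(W^\star)$. At the current iterate, let

$$v_j=\frac1m\sum_ix_{ij}^2\,\sigma_{\rho_i}(W_j^\star)^2.$$

Define $v_j^\star$ in the same way using $\rho_i^\star$, so that $V=\sum_j\sqrt{v_j^\star}$. The term $D$ of Lemma 2, which was discarded above, controls the difference between the two.

**Lemma 4.** $\sum_j\sqrt{v_j}\le V+2N\sqrt D$.

**Proof.** Define the symmetric weights

$$h_{pq}=\frac1m\sum_i\Big(\sqrt{\rho_{ip}\rho_{iq}}-\sqrt{\rho^\star_{ip}\rho^\star_{iq}}\Big)^2,\qquad |h|=\sum_{p,q}h_{pq}.$$

Apply the standard inequality $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$ to $\rho_i\otimes\rho_i$ and $\rho_i^\star\otimes\rho_i^\star$. It gives $|h|\le2D$. Let $\nu_p=\sum_qh_{pq}/|h|$, with $\nu$ arbitrary if $|h|=0$. Note that $\nu$ does not depend on $j$.

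Fix $j$ and let $u=W_j^\star$. The number $\sqrt{v_j}$ is the Euclidean norm of the vector with entries $x_{ij}(u_p-u_q)\sqrt{\rho_{ip}\rho_{iq}/(2m)}$, indexed by $(i,p,q)$. The same holds for $\sqrt{v_j^\star}$ with $\rho^\star$. By the triangle inequality,

$$\Big(\sqrt{v_j}-\sqrt{v_j^\star}\Big)^2\le\frac12\sum_{p,q}h_{pq}(u_p-u_q)^2\le2|h|\,\sigma_\nu(u)^2\le4D\,\sigma_\nu(u)^2 .$$

The middle step uses $(u_p-u_q)^2\le2(u_p-c)^2+2(u_q-c)^2$, with $c$ the $\nu$-mean of $u$. Take square roots and sum over $j$. ∎

**Proof of Theorem 2.** Fix a round and write $\delta=\delta_t$. Take $j$ with $W_j^\star\ne0$, and set $a_j=-\langle g_j,W_j^\star\rangle$ and $\beta_j=\frac23\|W_j^\star\|_\infty$.

For $0<\tau<1/\beta_j$, the update $u=\tau W_j^\star$ of column $j$ is admissible. With the bias held fixed, (3) shows that it changes the loss by

$$-\tau a_j+\frac1m\sum_i\ln\sum_q\rho_{iq}\,e^{x_{ij}(u_q-\langle\rho_i,u\rangle)} .$$

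The exponents have mean zero under $\rho_i$ and absolute value at most $3\tau\beta_j$. The algorithm does at least as well as this update, so (4) gives

$$\delta\ge\tau a_j-\frac{\tau^2v_j}{2(1-\tau\beta_j)} .$$

Writing $1/\tau=\beta_j+\xi$, this reads $a_j\le\beta_j\delta+\xi\delta+v_j/(2\xi)$. The infimum over $\xi>0$ gives $a_j\le\beta_j\delta+\sqrt{2\delta v_j}$. Sum over $j$ and apply Lemmas 2 and 4:

$$\Delta_t+D\le\tfrac23B\delta+V\sqrt{2\delta}+2N\sqrt{2\delta D}\le\tfrac23B\delta+V\sqrt{2\delta}+2N^2\delta+D .$$

The term $D$ cancels. Lemma 3 with $C=V$ and $c=2N^2+\frac23B$ gives the stated number of rounds.

It remains to bound $V$. Variance is concave in the distribution, so $v_j^\star\le\sigma_{\bar\rho^\star}(W_j^\star)^2$. Hence $V\le\|W^\star\|_{\bar\rho^\star}\le N$, and $\bar\rho^\star=\mu$ in the bias model.

Finally, let $f_q=\frac1m\sum_i|\rho_{iq}^\star-\mathbf 1[y_i=q]|$. The loss on example $i$ is $-\ln\rho^\star_{iy_i}\ge1-\rho^\star_{iy_i}$, so $\sum_qf_q\le2F(W^\star)$. For $u=W_j^\star$ and any $c$,

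$$v_j^\star\le\frac1m\sum_i\sum_{q\ne y_i}\rho^\star_{iq}(u_q-u_{y_i})^2\le2\sum_qf_q(u_q-c)^2 .$$

With $\nu\propto f$, this gives $v_j^\star\le4F(W^\star)\sigma_\nu(W_j^\star)^2$. Therefore $V^2\le4F(W^\star)N^2$. ∎

### A.3 Proof of Theorem 3

Let $\Gamma=\|W^\star\|_\mu$, and consider one step from $Z$ to $Z'$. We apply (5), then (6) with $\omega=\mu$, then convexity at $Y$:

$$F(Z')\le F(Y)-\frac{\Gamma\chi_r}s+\frac{\Gamma^2}{2s^2}\le F(Y)+\Big\langle g,\frac{W^\star}s\Big\rangle+\frac{\Gamma^2}{2s^2}\le F(Z)+\frac{\Gamma^2}{2s^2}.$$

Summing over the $s$ steps proves the theorem. ∎

### A.4 Proof of Theorem 4

We first bound the benefit of a set of features by the information it carries about the label. For a positive distribution $\nu$ on $[k]$, let

$$\Phi(\nu)=\min_b\sum_y\nu_y\,\ell(b,y).$$

As in Section 2, the minimizer with $b_k=0$ is unique and smooth in $\nu$. At this minimizer, let $R$ be the stochastic matrix with $R_{yq}\propto e^{\kappa\mathbf 1[q\ne y]+b_q}$. Write $\langle u,v\rangle_\nu=\sum_q\nu_qu_qv_q$.

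**Lemma 5.** *The matrix $J_{yq}=\nu_yR_{yq}$ is symmetric. Every eigenvalue $\lambda$ of $R$ satisfies $1-\lambda\le e^\kappa(1+\lambda)$. If $u$ has $\nu$-mean zero, then $\langle u,Ru\rangle_\nu\le0$.*

**Proof.** Optimality of $b$ says that $\nu R=\nu$. Put $w_q=e^{b_q}$. The symmetric distribution on pairs proportional to $w_yw_qe^{\kappa\mathbf 1[y\ne q]}$ has conditional $R$, so its marginal is stationary for $R$. A positive stochastic matrix has only one stationary distribution. Hence this symmetric distribution is $J$, and $R$ is self-adjoint for $\langle\cdot,\cdot\rangle_\nu$.

Let $Z$ be the normalizing constant of $J$. For any $u$,

$$\sum_{y,q} J_{yq}(u_y-u_q)^2=\frac{e^\kappa}Z\sum_{y,q} w_yw_q(u_y-u_q)^2\le\frac{e^\kappa}Z\sum_{y,q} w_yw_q(u_y+u_q)^2\le e^\kappa\sum_{y,q} J_{yq}(u_y+u_q)^2 .$$

The first inequality holds because the two sums differ by $4(\sum_qw_qu_q)^2$. Since $\sum J_{yq}(u_y\pm u_q)^2=2\langle u,(\mathrm{Id}\pm R)u\rangle_\nu$, the eigenvalue bound follows.

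Finally,

$$Z\langle u,Ru\rangle_\nu=e^\kappa\Big(\sum_qw_qu_q\Big)^2-(e^\kappa-1)\sum_qw_q^2u_q^2 .$$

This form is non-positive on a hyperplane, so $R$ has at most one positive eigenvalue, counted with multiplicity. That eigenvalue is $1$, and it belongs to the constant vectors. The form is therefore non-positive on their orthogonal complement. ∎

**Lemma 6.** *Let $X$ be a finite-valued random variable such that $(X,y)$ has full support and $y\sim\mu$. For every score function $z(X)$,*

$$\mathbb E\,\ell(z(X),y)\ge\Phi(\mu)-e^\kappa\,\mathrm{MI}(X;y),$$

*where $\mathrm{MI}$ denotes mutual information.*

**Proof.** Let $H$ be the Shannon entropy. We show that $e^\kappa H-\Phi$ is concave on the positive distributions.

Consider the line $\nu_y(\tau)=\nu_y(1+\tau f_y)$, where $f$ has $\nu$-mean zero. Let $u$ be the derivative of the minimizer $b$ at $\tau=0$. By (3), the first derivative of $\ell(\cdot,y)$ at $b$ in direction $u$ is $(Ru-u)_y$. The second derivative is the variance of $u$ under row $y$ of $R$, whose $\nu$-average is $\langle u,(\mathrm{Id}-R^2)u\rangle_\nu$.

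By optimality of $b(\tau)$, we have $\Phi'=\sum_y\nu_yf_y\,\ell(b(\tau),y)$. So at $\tau=0$,

$$S:=-\Phi''=\langle f,(\mathrm{Id}-R)u\rangle_\nu .$$

Differentiating the optimality condition $\sum_y\nu_y(\tau)\nabla\ell(b(\tau),y)=0$ and pairing with $u$ shows that also $S=\langle u,(\mathrm{Id}-R^2)u\rangle_\nu\ge0$.

By Lemma 5, $(1-\lambda)^2\le e^\kappa(1-\lambda^2)$ for every eigenvalue of $R$. The Cauchy–Schwarz inequality then gives

$$S^2\le\langle f,f\rangle_\nu\,\langle u,(\mathrm{Id}-R)^2u\rangle_\nu\le e^\kappa\langle f,f\rangle_\nu\,S .$$

Since $H''=-\langle f,f\rangle_\nu$, we obtain $(e^\kappa H-\Phi)''\le0$.

Now let $\nu_X$ be the law of $y$ given $X$. Jensen's inequality yields

$$\mathbb E\,\ell(z(X),y)\ge\mathbb E\,\Phi(\nu_X)\ge\Phi(\mu)-e^\kappa\big(H(\mu)-\mathbb E H(\nu_X)\big),$$

which is the claim. ∎

**Proof of Theorem 4.** Let $\sigma_j=\sigma_\mu(A_j)$ and $\Gamma=\sum_j\sigma_j=\|A\|_\mu$. Standardize the columns by $\theta_{qj}=(A_{qj}-\langle\mu,A_j\rangle)/\sigma_j$, with $\theta_j=0$ if $\sigma_j=0$. Put

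$$K=\sum_j\sigma_j\theta_j\theta_j^\top,\qquad M=\max\Big\{\max_qK_{qq},\ \max_{q,j}|\theta_{qj}|\Big\},\qquad\epsilon_0=\frac\Gamma{8M},\qquad\alpha=\frac{2\epsilon}\Gamma .$$

Then $\alpha M\le\eta/4$ and $\sum_q\mu_qK_{qq}=\Gamma$. Since $K$ is positive semidefinite, $|K_{qy}|\le(K_{qq}+K_{yy})/2\le M$.

Draw $y\sim\mu$. For each column $j$ of $A$, create $n$ features with values in $\{\pm1\}$ and conditional mean $\alpha\theta_{yj}$. All features are independent given $y$. This distribution has full support. We first compute expected losses under it.

*The loss of $A^{[n]}$.* Take $b$, $R$ and $J$ as in Lemma 5 with $\nu=\mu$. Given $y$, the scores $A^{[n]}x$ are bounded uniformly in $n$. As $n\to\infty$ they converge in probability to $(\alpha K_{qy})_q$ plus a constant vector. By (3), the expected loss of $(A^{[n]},b)$ converges to

$$\Phi(\mu)-\alpha\Gamma+\sum_y\mu_y\ln\sum_qR_{yq}e^{\alpha K_{qy}}\;\le\;\Phi(\mu)-\alpha\Gamma+\sum_{y,q}J_{yq}\big(\alpha K_{qy}+\alpha^2K_{qy}^2\big).$$

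By Lemma 5, $\sum J_{yq}K_{qy}=\sum_j\sigma_j\langle\theta_j,R\theta_j\rangle_\mu\le0$. Both marginals of $J$ equal $\mu$, so $\sum J_{yq}K_{qy}^2\le M\Gamma$. The limit is thus at most $\Phi(\mu)-2\epsilon+\eta\epsilon/2$. Fix $n$ for which the expected loss is at most

$$\Phi(\mu)-2\epsilon+\tfrac34\eta\epsilon. \tag{7}$$

*The loss of a sparse predictor.* Each feature is marginally uniform. A sign with mean $a$ has KL divergence

$$\sum_{p\ge1}\frac{a^{2p}}{2p(2p-1)}\le\frac{a^2}2(1+a^2)$$

from a uniform sign. Each feature therefore has mutual information at most $\frac12\alpha^2(1+\eta/16)$ with $y$. By conditional independence, $s$ features together have at most $s$ times this amount.

Suppose $s<(1-\eta)e^{-\kappa}\Gamma^2/(2\epsilon)$. By Lemma 6, every predictor that reads $s$ features has expected loss at least

$$\Phi(\mu)-(1-\eta)(1+\eta/16)\epsilon\;\ge\;\Phi(\mu)-\epsilon+\tfrac{15}{16}\eta\epsilon. \tag{8}$$

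*A finite training set.* The bound (8) exceeds (7) by strictly more than $\epsilon$. Choose a rational distribution with label marginal $\mu$ whose probabilities are within factors $1\pm\tau$ of the ones above. The loss is non-negative, so every expected loss changes by a factor in $[1-\tau,1+\tau]$. For small $\tau$ the gap remains larger than $\epsilon$. A rational distribution is the empirical distribution of a finite training set, so the main claim follows.

For uniform $\mu$, symmetry gives $b=0$, so the argument also covers the plain model. If in addition $A=c\,\mathrm{Id}$, then $K_{qq}=\Gamma=c\sqrt{k-1}$ and $\max|\theta_{qj}|=\sqrt{k-1}$. For $c\ge1$ this gives $M=\Gamma$ and $\epsilon_0=1/8$. ∎

### A.5 Proof of Theorem 5

Suppose that the features selected so far are $t<n$ decoys, and let $X$ denote their values. Whatever the weights and bias are, the score vector $z$ is a function of $X$. Let $\rho$ be the distribution of Section 2 for a random example. It depends only on $(X,y)$.

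The gradient column of indicator $q$ is $\mathbb E[\mathbf 1[y=q](\rho-\mathbf e_y)]$. Its $\ell_1$ norm is at most $2/k$.

An unselected decoy $j$ is independent of $X$ given $y$. Hence

$$\|g_j\|_1\ge|\langle\zeta,g_j\rangle|=\gamma\,\Big|\mathbb E\big[\zeta(y)\langle\zeta,\rho\rangle-1\big]\Big|=2\gamma\,\mathbb E\sum_{q:\,\zeta(q)\ne\zeta(y)}\rho_q .$$

Let $p$ be the distribution with $p_q\propto e^{z_q}$, which depends on $X$ alone. Since $\kappa\ge0$, we have $\rho_q\ge p_q$ for $q\ne y$. The last expectation is therefore at least the error of a randomized rule that guesses $\zeta(y)$ from $X$.

Let $Q_\pm$ be the laws of $X$ given $\zeta(y)=\pm1$. Every such rule has error at least

$$\frac12\sum\min\{Q_+,Q_-\}\ge\frac14\Big(\sum\sqrt{Q_+Q_-}\Big)^2=\frac14(1-\gamma^2)^t>\frac18 .$$

The first inequality is Cauchy–Schwarz together with $\sum\max\{Q_+,Q_-\}\le2$. The last uses $t\gamma^2<1/2$. It follows that $\|g_j\|_1>\gamma/4=2/k$, so ShareBoost selects a decoy again. By induction it selects only decoys for $n$ rounds.

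Given $\zeta(y)$ and all the decoys, the label is uniform on $k/2$ classes. A predictor that reads only decoys is therefore correct with probability at most $2/k$. Its loss is at least its cross-entropy, which is at least the conditional entropy of $y$, and hence at least $\ln(k/2)$. ∎
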